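# Single Node Attacks on Two Planted Communities: A Sharp Robustness Threshold at Large Subpolynomial Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many nodes must a community recovery algorithm reassign, in expectation, when the record of one node is corrupted? We study two symmetric planted communities on $n$ nodes with signal-to-noise ratio $\beta\ln d$, where the average degree $d$ lies between a large constant and $n^{o(1)}$. For $0<\beta<1$, every algorithm with constant correlation to the communities, efficient or not, reassigns polynomially many nodes when one random edge is deleted. For $\beta>1$, a polynomial-time algorithm reassigns $O(1)$ nodes. For $0<\beta<1$ and $d\ge\ln^2n$ the optimum is $n^{(1-\beta)/(2-\beta)+o(1)}$, both for a random edge deletion and for the worst rewiring of one node.

## 1 INTRODUCTION

A community query on an attributed network asks for a cohesive group of nodes that carry a given attribute. Often the attribute does not settle the answer. For example, a database researcher looking for collaborators in machine learning may face two different machine learning groups, and only the links can tell them apart.

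Network records also contain errors. Niu [14] observed that one wrong record can change the answer of standard community search methods completely. That work calls such an error a *single node attack*, asks for methods that are both efficient and resistant to it, and uses a planted partition model for its analysis. It evaluates resistance only experimentally.

One might expect that communities which can be recovered accurately can also be recovered robustly, since one node holds a tiny part of the evidence. This turns out to be false. Let $d$ be the average degree and $\lambda$ the signal-to-noise ratio (Section 3). Almost all nodes can be classified correctly once $\lambda\to\infty$ [19]. Robust recovery needs $\lambda$ to be about $\ln d$.

The following heuristic explains why. About an $e^{-\lambda/2}$ fraction of the nodes see a nearly tied vote among their neighbors. Such a node must respond to each neighbor with strength about $d^{-1/2}$. A disturbance is therefore multiplied by about $\sqrt d\,e^{-\lambda/2}$ at each hop. If this factor exceeds one, the disturbance grows until it has reached all nearly tied nodes, which takes $t$ hops with $(de^{-\lambda/2})^t\approx n$. For $\lambda=\beta\ln d$ its size is then $n^{\gamma(\beta)}$, where

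$$\gamma(\beta)=\frac{1-\beta}{2-\beta}.$$

Two challenges stand between this picture and a theorem. First, an arbitrary algorithm need not pass messages along edges, and $t$ lies beyond the radius within which the graph resembles a tree. Second, a matching algorithm must make the disturbance cancel at the right rate, even when an adversary chooses the attack.

Our contributions concern two symmetric planted communities with $\lambda=\beta\ln d$, where $d$ is at least a large constant and at most $n^{o(1)}$. All changes are measured in expectation, and $\eta>0$ is an arbitrarily small constant.

- For $\beta<1$, every algorithm with constant correlation to the communities reassigns at least $n^{\gamma(\beta)-\eta}$ nodes when a random edge is deleted, or when a random node loses the query attribute. No computational assumption is used.
- For $\beta\le1$ and $d\ge\ln^2n$, a polynomial-time algorithm reassigns at most $n^{\gamma(\beta)+\eta}$ nodes under the worst single node attack. It misclassifies at most a $d^{-\beta/2+\eta}$ fraction of the nodes.
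- For $\beta>1$, the same algorithm reassigns $O(1)$ nodes under a random edge deletion. If $d\ge\ln^2n$, it reassigns $O(\sqrt d)$ nodes under the worst single node attack.

Section 2 reviews earlier work. Sections 3 and 4 give the problem and the algorithm, Section 5 states the results, and Section 6 concludes. The main proofs are in Section 7.

## 2 RELATED WORK

**Recovery in Planted Partitions.** At constant degree, constant correlation with two planted communities is achievable exactly when $\lambda>1$ [10][12][13]. Exact recovery needs a signal of order $\ln n$ [1]. In our regime the minimax error rate is $e^{-(1+o(1))\lambda/2}$ as $d\to\infty$ [19], and our algorithm attains this rate.

**Recovery from Corrupted Graphs.** There are algorithms that stay accurate after a small constant fraction of the edges [4] or nodes [9] is corrupted. Monotone adversaries can move the recovery threshold [11]. These works compare the output with the hidden truth, so two accurate outputs may still differ on as many nodes as they misclassify. We compare the two outputs with each other.

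**Sensitivity of Algorithms.** Our measure of change is due to Varma and Yoshida [17]. The closest work on clustering is by Peng and Yoshida [16]. Under an eigengap assumption, they bound the average sensitivity of spectral clustering by a multiple of the graph size that depends on the eigenvalues. Polynomial lower bounds for approximation problems are known on worst-case instances built from probabilistically checkable proofs and codes [6][7][18]. Our lower bound concerns a random change to a standard random instance. We know of no earlier sensitivity threshold or optimal exponent for planted partitions.

**Techniques.** One hop of our lower bound is analogous to the fact that functions close to majority have large total influence [15]. Weighted counts of self-avoiding paths are a standard tool for block models [10][13]. Our algorithm is a projected power iteration with a spectral start. We analyze it with the leave-one-out method [2][20], the concentration theorem of [8], and the discrepancy lemma of [3].

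## 3 PROBLEM DEFINITION

Let $V$ be a set of $n$ nodes, all carrying the query attribute. We write $A$ for the adjacency matrix of a graph $G$ on $V$, and $J$ for the all-ones matrix. Unmarked norms are Euclidean or spectral. Throughout, $1\le d\le n^{o(1)}$ and $p=d/n$.

**Definition 3.1.** Let $0<\theta<1$. For $z\in[-1,1]^V$, the random graph $G(z)$ contains each pair $uw$ independently with probability $p(1+\theta z_uz_w)$. The *planted partition model* draws $x$ uniformly from $\{\pm1\}^V$ and then draws $G\sim G(x)$. Its *signal-to-noise ratio* is $\lambda=d\theta^2$.

This is the model of [14] with $p_{in}=p(1+\theta)$ and $p_{out}=p(1-\theta)$, except that the labels are independent rather than exactly balanced. In [14], a node of the second cluster carries the attribute with probability $p_m$. We take $p_m=1$, which is the hard case. If $p_m<1$ is constant and $\lambda\to\infty$, counting attribute-matched neighbors already classifies almost all nodes, and an edge deletion affects only two counts.

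An algorithm $\mathcal A$ maps $G$ to a random $\sigma\in\{\pm1\}^V$, indicating the community it returns. Let $\operatorname{dist}(\sigma,\sigma')$ be the smaller of the Hamming distances from $\sigma$ to $\sigma'$ and to $-\sigma'$. Our lower bounds thus hold whichever community a query selects.

**Definition 3.2.** The algorithm $\mathcal A$ is *informative* if $\mathbb E[(\langle\sigma,x\rangle/n)^2]$ is bounded below by a positive constant as $n\to\infty$.

Let $\operatorname{EMD}(G,G')$ be the minimum of $\mathbb E\operatorname{dist}(\sigma,\sigma')$ over all couplings of $\sigma=\mathcal A(G)$ and $\sigma'=\mathcal A(G')$.

**Definition 3.3.** A *single node attack* replaces the edges at one node by an arbitrary set of edges at that node. Let $G_u$ be $G$ with all edges at $u$ removed, which models the loss of the query attribute at $u$. Define

$$s_{\rm edge}=\frac{1}{p\binom n2}\,\mathbb E\sum_{e\in E(G)}\operatorname{EMD}(G,G-e),\qquad s_{\rm attr}=\frac1n\,\mathbb E\sum_{u}\operatorname{EMD}(G,G_u),$$

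$$s_{\rm node}=\mathbb E\max_{G'}\operatorname{EMD}(G,G'),$$

where $G'$ ranges over all single node attacks on $G$.

The normalizer $p\binom n2$ is the expected number of edges.

**Proposition 3.1.** $s_{\rm attr}\le s_{\rm node}$, and $s_{\rm edge}\le O(\ln n)\,s_{\rm attr}+o(1)$.

*Proof.* The first claim is immediate. Put $g_u(G)=\operatorname{EMD}(G,G_u)$. Since $(G-uw)_u=G_u$,
$$\operatorname{EMD}(G,G-uw)\le g_u(G)+g_u(G-uw).$$
Given $x$, each edge has probability at most $2p\le1/2$, so $\mathbb E[A_{uw}g_u(G-uw)]\le4p\,\mathbb Eg_u(G)$. Also $\deg u\le4d+5\ln n$ except with probability $n^{-5}$. Therefore
$$\mathbb E\sum_wA_{uw}\operatorname{EMD}(G,G-uw)\le(8d+5\ln n)\,\mathbb Eg_u(G)+n^{-3}.$$
Sum over $u$ and normalize. □

Put $F_{ab}(G)=\mathbb E[\sigma_a\sigma_b\mid G]$. For a pair $e$ and a function $F$, write $\nabla_eF(G)=F(G+e)-F(G-e)$. Define
$$f_{a,e}(G)=\frac1n\sum_b|\nabla_eF_{ab}(G)|\in[0,2].$$

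**Proposition 3.2.** If $\theta\le1/2$, then $n^{-3}\sum_a\sum_{u\ne w}\mathbb Ef_{a,uw}\le8s_{\rm edge}/n$.

*Proof.* We have $\sum_{a,b}|\sigma_a\sigma_b-\sigma'_a\sigma'_b|\le4n\operatorname{dist}(\sigma,\sigma')$. Hence $\sum_af_{a,e}\le4\operatorname{EMD}(G+e,G-e)$. Given $x$, this quantity is independent of $A_e$, and $A_e=1$ with probability at least $p/2$. So the average of $\mathbb E\operatorname{EMD}(G+e,G-e)$ over all pairs $e$ is at most $2s_{\rm edge}$. □

## 4 CLIPPED VOTING MODEL

Let $\operatorname{clip}$ be the coordinatewise projection onto $[-1,1]$. Let $\tau=K\sqrt d$, where $K$ is an absolute constant fixed in Section 7.2. The algorithm *Clipped Voting* receives $G$ and $d$, and has four steps.

(1) Obtain $\hat A$ from $A$ by zeroing the rows and columns of all nodes of degree above $2d$. Put $B=\hat A-pJ$.

(2) Compute a vector $v$ with $\|v\|^2=n$ whose Rayleigh quotient is within $\sqrt d$ of the largest eigenvalue of $B$. Put $m=\operatorname{clip}(v)$.

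(3) Repeat $\lceil4\log_2n\rceil$ times: replace $m$ by $\Phi_B(m)=\operatorname{clip}(Bm/\tau)$.

(4) Output independent signs $\sigma_u$ with means $m_u$.

These steps take polynomially many arithmetic operations. A node with a clear majority stays at $\pm1$ and passes on no disturbance, so only nearly tied nodes respond to an attack.

## 5 RESULTS

Fix $\beta>0$ and $\eta>0$. Each theorem assumes that $d_0\le d\le n^{o(1)}$, where $d_0$ depends only on $\beta$ and $\eta$, and that $n$ is sufficiently large. In particular, $d$ may be constant unless stated otherwise.

### 5.1 Results on Effectiveness

**Theorem 5.1.** *If $\lambda=\beta\ln d$, then Clipped Voting satisfies $\mathbb E\operatorname{dist}(\sigma,x)\le d^{-\beta/2+\eta}n$.*

Taking $\eta<\beta/2$ shows that Clipped Voting is informative for large $d$.

### 5.2 Results on Robustness

**Theorem 5.2.** *If $\beta<1$ and $\lambda\le\beta\ln d$, then every informative algorithm has*
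$$s_{\rm edge},\ s_{\rm attr},\ s_{\rm node}\ \ge\ n^{\gamma(\beta)-\eta}.$$

**Theorem 5.3.** *If $\lambda=\beta\ln d$, then Clipped Voting has the following guarantees.*

1. *If $\beta\le1$ and $d\ge\ln^2n$, then $s_{\rm node}\le n^{\gamma(\beta)+\eta}$.*
2. *If $\beta>1$ and $d\ge\ln^2n$, then $s_{\rm node}=O(\sqrt d)$.*
3. *If $\beta>1$, then $s_{\rm edge}=O(1)$.*

Together with Proposition 3.1, these theorems determine the exponent.

**Corollary 5.4.** *Let $0<\beta<1$, $\lambda=\beta\ln d$ and $\ln^2n\le d\le n^{o(1)}$. For each of $s_{\rm edge}$, $s_{\rm attr}$ and $s_{\rm node}$, the optimum over informative algorithms is*
$$n^{(1-\beta)/(2-\beta)+o(1)},$$
*and Clipped Voting attains it.*

Letting $\beta\to0$ in Theorem 5.2 covers the classical regime of bounded $\lambda$. There, if $d\to\infty$ and $d\le n^{o(1)}$, every informative algorithm has $s_{\rm edge}\ge n^{1/2-o(1)}$.

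## 6 CONCLUSION

For two symmetric planted communities of large subpolynomial degree, robustness has its own threshold, $\lambda\approx\ln d$. Below it, accurate recovery may be easy, yet no informative method avoids a polynomial expected change after a single error. For $d\ge\ln^2n$, one efficient algorithm achieves both the minimax error exponent and the best sensitivity exponent.

Our bounds concern expected changes, and do not say that a typical attack causes a large one. For $d<\ln^2n$ we prove the threshold for $s_{\rm edge}$ and the lower bound with exponent $\gamma(\beta)$, but not a matching upper bound for $\beta<1$. That case remains open, as does the case of more than two communities.

## 7 PROOFS

We take $d_0$ and then $n$ large without further comment. In particular, $\theta\le\sqrt{\beta\ln d/d}$ is as small as we need.

### 7.1 The Lower Bound

Assume the hypotheses of Theorem 5.2, and put
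$$M=d^{\beta/2},\qquad h=\sqrt{d\ln d},\qquad t=1+\Big\lceil\frac{\ln n}{(1-\beta/2)\ln d}\Big\rceil .$$
Then $\theta d\le h$, $t=O(\ln n)$ and $(d/M)^{t-1}\ge n$.

A *path* is a sequence $\xi$ of distinct nodes. Its *pairs* are its consecutive pairs of nodes, which need not be edges of $G$. Let $A(\xi)$ be the number of them that are edges.

Let $\mathbb P_\xi$ be the law of $(z,G)$ in which the $z_u$ are independent, uniform on $[-1,1]$ for $u\in\xi$ and uniform on $\{\pm1\}$ otherwise, and $G\sim G(z)$. The unmarked symbols $\mathbb P$ and $\mathbb E$ refer to the planted partition model. In that model define
$$L_\xi=\frac{\mathbb P_\xi(G\mid z_{V\setminus\xi}=x_{V\setminus\xi})}{\mathbb P(G\mid x_{V\setminus\xi})},\qquad \Lambda_\xi=L_\xi\,(2/p)^{A(\xi)},\qquad \Lambda_{au}=\frac1{n^{t-2}}\sum_{\xi:a\to u}\Lambda_\xi .$$
The sum is over paths with $t$ nodes that start at $a$ and end at $u$.

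Two lemmas carry the proof. Lemma 7.1 converts correlation with the labels into the influence of a distant edge, measured when the nodes of a path have mixed membership. Lemma 7.2 shows that such a path is well hidden in an ordinary sample.

**Lemma 7.1.** *Every algorithm satisfies*
$$\mathbb E\Big[\frac{\langle\sigma,x\rangle^2}{n^2}\Big]\le\frac{1+t^2(2h)^t}{n}+\frac{2h^t}{n^3}\sum_a\sum_{u\ne w}\mathbb E[\Lambda_{au}f_{a,uw}].$$

*Proof.* The left side equals $n^{-2}\sum_{a,b}\mathbb E[x_ax_bF_{ab}]$, and the terms with $a=b$ contribute $1/n$. Fix $a\ne b$ and write $F=F_{ab}$.

Let $\xi w$ be a path that starts at $a$, ends at $w$ and avoids $b$. Let $\nabla_{\xi w}$ be the product of the operators $\nabla_e$ over its pairs, and put
$$c(\xi,w)=\mathbb E_\xi[z_bz_w\nabla_{\xi w}F].$$
Thus $c(\emptyset,a)=\mathbb E[x_ax_bF]$.

The function $H(z)=\mathbb E_{G\sim G(z)}[\nabla_{\xi w}F]$ is a polynomial in $z$. The mean of $z_wH$ over $z_w=\pm1$ is $\frac12\int_{-1}^1\partial_{z_w}H\,dz_w$. Differentiating the edge probabilities (Russo's formula) gives
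$$c(\xi,w)=p\theta\sum_{w'\ne w}\mathbb E_{\xi w}[z_bz_{w'}\nabla_{ww'}\nabla_{\xi w}F].$$
The terms with $w'\notin\xi\cup\{b\}$ equal $c(\xi w,w')$. If $\xi$ has $j$ nodes, there are $j+1$ other terms, each of absolute value at most $2^{j+1}$. At that stage there are at most $n^j$ paths $\xi w$. After $t$ steps we obtain
$$|c(\emptyset,a)|\le\frac{t^2(2h)^t}{n}+\Big(\frac hn\Big)^t\sum_{\xi w:\ |\xi|=t}|c(\xi,w)|.\tag{1}$$

Let $u$ be the last node of $\xi$. Then $\nabla_{\xi w}F$ is a signed sum of the values of $\nabla_{uw}F$ over all settings of the $t-1$ pairs of $\xi$. Given $z$, a setting with $i$ edges has probability at least $(p/2)^i(1-2p)^t\ge\frac12(p/2)^i$, independently of all other pairs. Hence
$$|c(\xi,w)|\le2\,\mathbb E_\xi\big[(2/p)^{A(\xi)}|\nabla_{uw}F|\big]=2\,\mathbb E\big[\Lambda_\xi|\nabla_{uw}F|\big].$$
Insert this into (1). All terms are nonnegative, so we may allow every $\xi$ starting at $a$ and every $w\ne u$. Averaging over $a$ and $b$ proves the lemma. □

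**Lemma 7.2.** *For each integer $k\ge2$ there is a constant $C=C(k)$ such that, if $d$ is large in terms of $k$, then $(\mathbb E\Lambda_{au}^k)^{1/k}\le M^2C^t$ for all $a,u$.*

*Proof.* Fix paths $\xi_1,\dots,\xi_k$ from $a$ to $u$, and let $\Gamma$ be the set of their nodes. Condition on $x_{V\setminus\Gamma}$.

*Step 1: one node.* For $v\in\Gamma$, let $N_v$ be its set of neighbors outside $\Gamma$. Let $P_z$ be the law of $N_v$ when $v$ has label $z\in[-1,1]$. Put
$$\bar P=\tfrac12(P_1+P_{-1}),\qquad \bar Q=\tfrac12\int_{-1}^1P_z\,dz,\qquad \ell_v=\bar Q(N_v)/\bar P(N_v).$$
We claim that
$$\mathbb E[\ell_v^j\mid x_{V\setminus\Gamma}]\le2^jM^{j-1}\qquad(1\le j\le k).\tag{2}$$

Let $R_z=P_1^{(1+z)/2}P_{-1}^{(1-z)/2}$, so that $R_z\le2\bar P$. By Jensen's inequality, the left side of (2) is at most
$$2^{j-1}\max_z\ \mathbb E_{N\sim P_z}\big[(P_z(N)/R_z(N))^{j-1}\big].$$
As a function of $z$, the probability of the observed state of a pair is proportional to $1+\kappa z$. Here $|\kappa|=\theta$ for an edge, and $|\kappa|=\theta p/(1-p)$ for a non-edge. Taylor's theorem gives
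$$\ln(1+\kappa z)-\tfrac{1+z}2\ln(1+\kappa)-\tfrac{1-z}2\ln(1-\kappa)\le\frac{\kappa^2}{2(1-|\kappa|)^2}.$$
Consequently
$$\ln\frac{P_z(N)}{R_z(N)}\le\frac{\theta^2|N|}{2(1-\theta)^2}+np^2 .$$
Under $P_z$ we have $\mathbb Ee^{s|N|}\le\exp(d(1+\theta)(e^s-1))$ for $s\ge0$. The maximum above is therefore at most
$$\exp\big((j-1)\lambda/2+O_k(d\theta^3+np^2)\big)\le2M^{j-1}.$$
This proves (2).

*Step 2: fixed paths.* Let $e(\Gamma)$ count the edges inside $\Gamma$. In the ratio $L_{\xi_i}$, pairs that avoid $\xi_i$ cancel. As the labels vary, the likelihood of the pairs inside $\Gamma$ changes by a factor of at most $3^{e(\Gamma)}(1-2p)^{-|\Gamma|^2}\le2\cdot3^{e(\Gamma)}$. The remaining pairs factorize over the nodes of $\xi_i$. Thus
$$L_{\xi_i}\le2\cdot3^{e(\Gamma)}\prod_{v\in\xi_i}\ell_v .$$

Let $\nu_v$ and $\nu_e$ count the paths that use node $v$ and pair $e$. Given all labels, the pairs inside $\Gamma$ are independent of each other and of the sets $N_v$. In the resulting bound on $\mathbb E\prod_i\Lambda_{\xi_i}$, such a pair $e$ contributes a factor of at most
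$$1+2p\,3^k(2/p)^{\nu_e}.$$
The factors with $\nu_e=0$ have product at most $2$. Each other factor is $O_k(p^{1-\nu_e})$. These bounds do not depend on the labels. Given only $x_{V\setminus\Gamma}$, the sets $N_v$ are independent with law $\bar P$. So (2) yields
$$\mathbb E\prod_{i=1}^k\Lambda_{\xi_i}\le C_*^{kt}\prod_{e:\nu_e\ge1}p^{1-\nu_e}\prod_{v\in\Gamma}M^{\nu_v-1},\tag{3}$$
where $C_*$ depends only on $k$.

*Step 3: summing over paths.* Choose the paths one after another. Call a node or pair *old* if an earlier path uses it. In (3), a path pays $M$ for each old node and $1/p$ for each old pair. There are at most $kt$ old nodes, and each lies in at most $2k$ old pairs. We sum the payment over the next path, with a weight $1/n$ for each of its $t-2$ inner nodes.

Suppose that some pair of the path is not old. Fix the position of such a pair, and choose the inner nodes from both ends toward it. Each choice is a new node, an old node reached by a new pair, or an old node reached by an old pair. Its total weight is at most
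$$1+\frac{ktM}{n}+\frac{2kM}{np}\le3 .$$
Including the two endpoints, these paths contribute at most $t3^tM^2$.

Otherwise every pair is old. There are at most $(2k)^t$ such paths, and each has weight
$$n^{-(t-2)}M^tp^{-(t-1)}=Mn(M/d)^{t-1}\le M .$$

Hence $\mathbb E\Lambda_{au}^k\le\big(C_*^tM^2(t3^t+(2k)^t)\big)^k$. □

*Proof of Theorem 5.2.* Fix $k\ge2$ and $0<\epsilon<\gamma(\beta)$, and let $C\ge1$ be as in Lemma 7.2. Since $t\le2+2\ln n/((2-\beta)\ln d)$ and $d\le n^{o(1)}$, for $d_0$ large we have
$$t^2M^2(2Ch)^t\le n^{1/(2-\beta)+\epsilon}=o(n).$$
The first term in Lemma 7.1 therefore tends to zero. Apply Hölder's inequality to the second, using Lemma 7.2, Proposition 3.2 and $f\le2$. This gives
$$\mathbb E\big[\langle\sigma,x\rangle^2/n^2\big]\le o(1)+4\,n^{1/(2-\beta)+\epsilon}\,(8s_{\rm edge}/n)^{1-1/k}.$$
For an informative algorithm, it follows that
$$s_{\rm edge}=\Omega\Big(n^{1-\frac{k}{k-1}\left(\frac1{2-\beta}+\epsilon\right)}\Big).$$
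Since $1-1/(2-\beta)=\gamma(\beta)$, a large $k$ and a small $\epsilon$ give $s_{\rm edge}\ge n^{\gamma(\beta)-\eta/2}$. Proposition 3.1 gives the other two bounds. □

### 7.2 The Upper Bounds

Now let $\lambda=\beta\ln d$. Fix $\delta\in(0,\beta/2)$, small in terms of $\beta$ and $\eta$. If $\beta>1$, require also $\delta<(\beta-1)/2$. Put
$$\mu=\theta d=\sqrt{\lambda d},\qquad q=d^{-\beta/2+\delta},\qquad \epsilon=\frac{\delta}{8\beta},\qquad W=B-\frac\mu nxx^\top .$$
Write $\bar A=\mathbb E[A\mid x]=pJ+\frac\mu nxx^\top-p(1+\theta)I$. We use three published results.

- **Generalized Hölder inequality [5].** Let the $g_u\ge0$ be functions of independent variables, and suppose each variable affects at most two of them. Then $\mathbb E\prod_ug_u\le\prod_u(\mathbb Eg_u^2)^{1/2}$.
- **Regularization [8].** Suppose edges are independent with maximum probability $d_1/n$. With probability at least $1-n^{-3}$ the following holds. If the edges at any set of at most $10n/d_1$ nodes are removed, leaving maximum degree $d_2$, then the new adjacency matrix is within $O(\sqrt{d_1}+\sqrt{d_2})$ of $\mathbb EA$ in norm.
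- **Discrepancy [3, Lemma 3.3].** Let $Q$ be symmetric with zero diagonal and row $\ell_1$ norms at most $\Delta$, and let $\alpha\le\Delta$. If $|\mathbf 1_X^\top Q\mathbf 1_Y|\le\alpha\sqrt{|X||Y|}$ for all disjoint $X,Y$, then $\|Q\|=O(\alpha(1+\ln(\Delta/\alpha)))$.

Four lemmas prepare the proofs. Lemma 7.3 collects facts about the random graph. Lemmas 7.4 and 7.5 confine the spread of a disturbance to a small set $U$, and Lemma 7.6 bounds $B$ on that set.

**Lemma 7.3.** *With probability $1-O(n^{-3})$, the following hold.*

*(a) The set $Z_0$, consisting of the nodes of degree above $2d$ and their neighbors, has size at most $nd^{-\beta-2}$.*

*(b) $\|W\|\le C_0\sqrt d$, where $C_0$ is an absolute constant.*

*(c) The set $Z=\{u:x_u(Bx)_u<\epsilon\mu\}$ has size at most $qn$.*

*(d) All disjoint $X,Y$ with $|X|\le|Y|=j$ satisfy*
$$|\mathbf 1_X^\top(A-\bar A)\mathbf 1_Y|=O\big(j\sqrt{p|X|\ln d}+j\ln d\big).$$

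*(e) If $d\ge\ln^2n$, every degree is at most $2d-1$.*

*Proof.* Condition on $x$ with $|\sum_ux_u|\le n^{2/3}$. This fails with probability $e^{-\Omega(n^{1/3})}$.

(a) Put $\zeta_u=(\deg u+1)\mathbf 1[\deg u>2d]$, so that $|Z_0|\le\sum_u\zeta_u$. From $\mathbb E2^{\deg u}\le e^{(1+\theta)d}$ we get
$$\mathbb Ee^{\zeta_u/10}\le1+e^{0.1+(1+\theta)d-2d(\ln2-0.1)}\le1+e^{-d/10}.$$
The generalized Hölder inequality gives $\mathbb Ee^{|Z_0|/20}\le\exp(ne^{-d/10}/2)$. Markov's inequality proves (a) with failure probability $\exp(-n^{1-o(1)})$.

(b) This follows from (a) and the regularization theorem.

(c) The sum $Y_u=\sum_wA_{uw}x_ux_w$ has mean $\mu+o(1)$ and variance at most $(1+\theta)d$. By Bernstein's inequality,
$$\Pr(Y_u<2\epsilon\mu)\le\exp\Big(-\frac{(1-3\epsilon)^2\lambda}{2(1+2\theta)}\Big)\le q_0:=d^{-\beta/2+\delta/2}.$$
Let $Z_1=\{u:Y_u<2\epsilon\mu\}$. The generalized Hölder inequality gives $\mathbb Ee^{|Z_1|}\le e^{4q_0n}$. So $|Z_1|\le qn/2$ except with probability $\exp(-n^{1-o(1)})$. Outside $Z_0$ we have $x_u(Bx)_u=Y_u+o(1)$, and hence $Z\subseteq Z_0\cup Z_1$.

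(d) For a given $j$ there are at most $(en/j)^{2j}$ choices of $(X,Y)$. The number of edges between $X$ and $Y$ has mean and variance at most $2p|X|j$.

If $j\ge n/d^2$, then $\ln(en/j)\le3\ln d$. Bernstein's inequality gives the claim with failure probability at most $2(en/j)^{-8j}$.

If $j<n/d^2$, the mean is at most $2j\sqrt{j/n}\le j$. The probability of $16j$ or more edges is at most $\big((e/8)\sqrt{j/n}\big)^{16j}\le(en/j)^{-8j}$. A union bound finishes the proof.

(e) This follows from the Chernoff bound and a union bound. □

Set $C_1=C_0+4$ and $K=30C_1$. Call a symmetric matrix $B'$ *admissible* if $\|B'-\frac\mu nxx^\top\|\le C_1\sqrt d$. Let
$$\mathcal K=\{m\in[-1,1]^V:\langle m,x\rangle\ge n/2\}.$$
Since $\lambda$ is large, we have $6\tau\le\epsilon\mu/2\le\mu/4$.

**Lemma 7.4.** *Let $B'$ be admissible. Then $\Phi_{B'}$ maps $\mathcal K$ into itself and is $\frac12$-Lipschitz on $\mathcal K$. Steps (2) and (3), run on $B'$, end within $\ell_1$ distance $2n^{-3}$ of its unique fixed point in $\mathcal K$, or of the negative of that point.*

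*Proof.* Put $W'=B'-\frac\mu nxx^\top$. For $m\in\mathcal K$ we have $x_u(B'm)_u\ge\mu/2-|(W'm)_u|$ and $\|W'm\|^2\le C_1^2dn$. Therefore
$$|\{u:x_u(B'm)_u<\mu/4\}|\le16C_1^2n/\lambda\le n/4.\tag{4}$$
Outside this set, $\Phi_{B'}(m)$ agrees with $x$. So $\Phi_{B'}(m)\in\mathcal K$.

For two points of $\mathcal K$, the images differ on at most $32C_1^2n/\lambda$ coordinates. The corresponding rows of $B'$ form a matrix of norm at most
$$C_1\sqrt d+\mu\sqrt{32C_1^2/\lambda}\le7C_1\sqrt d\le\tau/2 .$$
This proves the Lipschitz bound, and hence the existence and uniqueness of the fixed point.

Comparing the Rayleigh quotients of $v$ and $x$ gives $\langle v,x\rangle^2/n^2\ge1-(2C_1+1)/\sqrt\lambda$. For one choice of sign, it follows that $\|\operatorname{clip}(\pm v)-x\|\le\sqrt n/2$, so $\operatorname{clip}(\pm v)\in\mathcal K$. The map $\Phi_{B'}$ is odd, and the last claim follows by contraction. □

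From now on assume the conclusions of Lemma 7.3. Let $m$ be the fixed point of $\Phi_B$ in $\mathcal K$, and put
$$U=\{u:x_u(Bm)_u<2\tau\},\qquad U^+=\{u:x_u(Bm)_u<6\tau\}.$$

Call $G'$ a *local change* of $G$ if its matrix $B'$ from step (1) differs from $B$ only in the rows and columns of at most two nodes. Every edge deletion is a local change. When $d\ge\ln^2n$, part (e) shows that every single node attack is one too.

For a local change, $B-B'$ has entries in $\{0,\pm1\}$, and each of the two special rows has at most $4d$ nonzero entries. Thus $\|B-B'\|\le4\sqrt d$, and $B'$ is admissible. Let $m'$ be its fixed point in $\mathcal K$. Coupling the signs in step (4) gives
$$\operatorname{EMD}(G,G')\le\tfrac12\|m-m'\|_1+2n^{-3}.\tag{5}$$

**Lemma 7.5.** *We have $|U^+|\le2qn$. For a local change, put $r=\Phi_B(m')-\Phi_{B'}(m')$. Then $\|r\|_1\le\sqrt d$ and $\|B(m-m')\|_\infty\le\tau$. Moreover,*
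$$m-m'=y+r,\qquad y=\tau^{-1}SB(y+r),\tag{6}$$
*where $S$ is a diagonal matrix with entries in $[0,1]$ that vanishes outside $U$.*

*Proof.* The vector $x-m$ is supported on $U^+$ and has entries of size at most $2$. For $u\in U^+\setminus Z$ we have $|(B(x-m))_u|\ge\epsilon\mu/2$. By (4), the rank-one part of $B$ contributes at most $2\mu|U^+|/n\le\epsilon\mu/4$ to this entry. Hence
$$|U^+\setminus Z|\,(\epsilon\mu/4)^2\le\|W(x-m)\|^2\le4C_0^2d\,|U^+| .$$
For large $\lambda$ this gives $|U^+\setminus Z|\le|U^+|/2$. So $|U^+|\le2|Z|\le2qn$.

At the two special nodes, $|r_u|\le2$. Every other coordinate of $r$ has size at most $2/\tau$, and these sizes sum to at most $8d/\tau$. Thus $\|r\|_1\le\sqrt d$ and $\|r\|\le3$.

Put $y=\Phi_B(m)-\Phi_B(m')$, so that $m-m'=y+r$. Lemma 7.4 gives $\|m-m'\|\le2\|r\|\le6$. Each row of $B$ has Euclidean norm at most $\sqrt{3d}$, so $\|B(m-m')\|_\infty\le\tau$.

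Outside $U$, both $\Phi_B(m)$ and $\Phi_B(m')$ therefore agree with $x$, and $y$ vanishes. Since clipping is nondecreasing and $1$-Lipschitz, (6) follows. □

**Lemma 7.6.** *Suppose $d\ge\ln^2n$, and put $D=10dq+5\sqrt d$. Outside a further event of probability at most $n^{-4}$,*
$$\max_{w\in V}\sum_{u\in U}|B_{uw}|\le D\qquad\text{and}\qquad\|B_{UU}\|=O(\sqrt D\ln^2d).$$

*Proof.* For each node $w$, let $B_w$ be the matrix that step (1) produces from $G_w$. If $B_w$ is admissible, let $m^w$ be its fixed point in $\mathcal K$, and put
$$U_w=\{u\ne w:x_u(B_wm^w)_u<4\tau\}.$$
If $B_w$ is not admissible, or if this set has more than $2qn$ elements, put $U_w=\emptyset$ instead. This defines $U_w$ for every outcome, without conditioning on Lemma 7.3.

Given $x$, the set $U_w$ is independent of the edges at $w$. Given also $G_w$, the number of neighbors of $w$ in $U_w$ is a sum of independent indicators with mean at most $4dq$. It exceeds $8dq+5\ln n$ with probability at most $n^{-5}$. Exclude this event for all $w$.

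Under the conclusions of Lemma 7.3, $G_w$ is a local change. For $u\ne w$, Lemma 7.5 gives
$$|(Bm)_u-(B_wm^w)_u|\le\tau+1\le2\tau .$$
So the displayed set lies in $U^+$, is not discarded, and contains $U\setminus\{w\}$. Hence $\sum_{u\in U}|B_{uw}|\le8dq+5\ln n+p|U|\le D$.

Now put $Q=(A-\bar A)_{UU}$. It has zero diagonal and row $\ell_1$ norms at most $2D$. Take disjoint $X,Y\subseteq U$ with $|X|\le|Y|=j$.

If $j\ge D|X|$, then $|\mathbf 1_X^\top Q\mathbf 1_Y|\le2D|X|\le2\sqrt{D|X|j}$. Otherwise $j\le\sqrt{D|X|j}$. Since also $pj\le2dq\le D$, Lemma 7.3(d) gives $|\mathbf 1_X^\top Q\mathbf 1_Y|=O(\sqrt{D|X|j}\,\ln d)$. The discrepancy lemma now gives $\|Q\|=O(\sqrt D\ln^2d)$.

Finally, $\hat A=A$ by Lemma 7.3(e). So $\|B_{UU}-Q\|\le2q\mu+1=O(\sqrt{\lambda D})$. □

*Proof of Theorem 5.1.* The fixed point $m$ agrees with $x$ outside $U$. Lemmas 7.3–7.5 give $\mathbb E\operatorname{dist}(\sigma,x)\le2qn+o(1)$. Take $\delta<\eta$. □

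*Proof of Theorem 5.3.* The excluded events have probability $O(n^{-3})$, so they contribute $o(1)$ to each sensitivity. By (5), it remains to bound $\|m-m'\|_1$.

*Part 1.* Here $dq\ge\sqrt d$, so $D\le15dq$. Consider any single node attack, and let $R=\tau^{-1}(SB)_{UU}$. Lemma 7.6 gives
$$\|R\|_{1\to1}\le d^{(1-\beta)/2+\delta},\qquad\|R\|_{2\to2}\le d^{-\beta/4+\delta}.$$
Put $\omega=2\gamma(\beta)+8\delta$ and $1/\varrho=1-\omega/2$. Since $\gamma(\beta)<1/2$, we have $\omega<1$ for small $\delta$. The Riesz–Thorin theorem gives
$$\|R\|_{\varrho\to\varrho}\le\|R\|_{1\to1}^{1-\omega}\|R\|_{2\to2}^{\omega}\le d^{(1-\beta)/2-\omega(2-\beta)/4+\delta}\le d^{-\delta}\le\tfrac12 .$$
The vector $y$ is supported on $U$, so (6) implies
$$\|y\|_\varrho\le2\tau^{-1}\|SBr\|_1\le2D\sqrt d/\tau\le d .$$
Therefore
$$\|m-m'\|_1\le n^{1-1/\varrho}d+\sqrt d=n^{\gamma(\beta)+4\delta+o(1)},$$
simultaneously for all attacks. Take $\delta<\eta/4$.

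*Part 2.* Here $dq\le\sqrt d$, so $D\le15\sqrt d\le\tau/2$. Thus $\|\tau^{-1}SB\|_{1\to1}\le1/2$. Equation (6) gives $\|m-m'\|_1\le2\|r\|_1\le2\sqrt d$ for every attack.

*Part 3.* This part does not use Lemma 7.6. Let $y^e$ and $r^e$ be the vectors in (6) for $G'=G-e$. Taking absolute values coordinatewise, put
$$\bar y=\sum_{e\in E(G)}|y^e|,\qquad\bar r=\sum_{e\in E(G)}|r^e| .$$
The matrix $T=\hat A+pJ$ dominates $|B|$ entrywise, and $\|T\|\le3d$. Since $dq\le\sqrt d$,
$$\|T_{UU}\|\le\|W\|+3p|U|\le(C_0+6)\sqrt d\le\tau/2 .$$
The set $U$ does not depend on $e$. So $\bar y$ is supported on $U$, and summing (6) gives $\bar y\le\tau^{-1}T(\bar y+\bar r)$ there. It follows that $\|\bar y\|\le6d\|\bar r\|/\tau$.

It remains to bound $\bar r$. There are three kinds of nodes.

- If $u\notin Z_0$, row $u$ of $B$ changes only when $e$ is incident to $u$, and then in one entry. So $\bar r_u\le2d/\tau$.
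- If $\deg u>2d+1$, row $u$ never changes, and $\bar r_u=0$.
- For any other $u$, each of the at most $2d+1$ edges at $u$ contributes at most $2$. Another edge matters only if it meets a neighbor of $u$ of degree at most $2d+1$. There are at most $(2d+1)^2$ such edges, and each contributes at most $2/\tau$. So $\bar r_u=O(d^{3/2})$.

By Lemma 7.3(a), $\|\bar r\|^2=O(dn)$. Hence
$$\sum_{e\in E(G)}\|y^e+r^e\|_1\le\sqrt n\,(\|\bar y\|+\|\bar r\|)=O(dn).$$
Dividing by $p\binom n2$ gives $s_{\rm edge}=O(1)$. □
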